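\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.15in,right=1.15in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\BB}{\mathrm{BB}}
\newcommand{\CCRB}{\mathrm{CCRB}}
\newcommand{\nn}[1]{\left\|#1\right\|_*}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{On the Barankin Bound of Sparse Estimation with Sensing Matrix Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
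We study unbiased estimation of an $s$-sparse vector when Gaussian noise enters the sensing matrix as well as the measurements. For the unit sensing matrix, Tang, Chen and Gu gave a lower bound of Hammersley-Chapman-Robbins type on the mean square error (MSE). For every $s\geq2$, we determine the smallest possible MSE, the Barankin bound (BB), up to a factor that is bounded by an absolute constant and tends to one as $s\to\infty$. The estimate is uniform in the dimensions, the signal and both noise levels, and it holds for all matrices with orthonormal columns. It gives a necessary and sufficient condition for the constrained Cram\'er-Rao bound to be asymptotically attainable. For a strong signal in $\mathbb{R}^n$ with $s=o(n)$ entries of equal magnitude, attainability ends sharply at the perturbation variance $2(1-\sqrt{1-1/s})/\ln n$. We also give an explicit lower bound that exceeds the earlier one at every signal of maximal support, and a closed-form bound for general sensing matrices.
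\end{abstract}

\section{Introduction}

A basic question in sparse recovery is how much the knowledge of sparsity can reduce the estimation error. In the standard model, a vector $\x\in\mathbb{R}^n$ with at most $s$ nonzero entries is estimated from
\begin{equation}\label{plain}
\y=\A\x+\mathbf{n},
\end{equation}
where $\A\in\mathbb{R}^{m\times n}$ is known and $\mathbf{n}$ is white Gaussian noise. Among unbiased estimators, the least MSE at a given $\x$ is the Barankin bound (BB) \cite{Barankin}. It is seldom explicit, so one usually works with weaker bounds such as the constrained Cram\'er-Rao bound (CCRB) and the Hammersley-Chapman-Robbins bound (HCRB) \cite{GormanHero}.

For model \eqref{plain}, the CCRB was found by Ben-Haim and Eldar \cite{BenHaim}. Stronger lower bounds, and upper bounds on the BB, were given in \cite{JungSSNM,Schmutzhard}. Jung, Schmutzhard, Hlawatsch, Ben-Haim and Eldar \cite{JungRKHS} then computed the BB exactly for the unit sensing matrix. Their solution rests on a product structure that is present when the noise variance is a known constant.

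A random perturbation of $\A$ destroys this structure, because the variance of every measurement then depends on $\|\x\|$. The Cram\'er-Rao bound of the perturbed model without sparsity is studied in \cite{Wiesel}. In the sparse case, Tang, Chen and Gu \cite{Tang} derived the CCRB and, for the unit sensing matrix, a closed-form HCRB. They observed that the methods giving tighter bounds for \eqref{plain} are hard to carry over, and they asked for a bound covering general sensing matrices. We know of no later improvement of their HCRB for the perturbed model, and of no matching upper bound.

The main contribution of this paper is Theorem~\ref{thm:main}, which identifies the BB of the perturbed model for matrices with orthonormal columns, up to a bounded factor that tends to one with growing $s$. It shows that the HCRB of \cite{Tang} can be too small by a power of $n$. It also shows that inserting the total noise variance into the formula of \cite{JungRKHS} can give a value that is too large by a power of $n$. In addition, we obtain explicit bounds for finite dimensions, including one for general $\A$, and we locate the transition at which the CCRB ceases to be attainable.

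Section~\ref{sec:setting} fixes the model and recalls the earlier results. Section~\ref{sec:HCRB} contains the explicit bounds. Section~\ref{sec:BB} contains the main theorem and its consequences. A numerical comparison is made in Section~\ref{sec:num}, and Section~\ref{sec:concl} lists what remains open. All proofs are in the appendices.

\subsection*{Notation}

The $m\times m$ unit matrix is $\U_m$, and $\|\cdot\|$ is the Euclidean norm. A subscript that is an index set selects entries of a vector or columns of a matrix. For a finite family $p=(p_i)$ of nonnegative numbers, put
\[
\Pi(p)=1-\prod_i\big(1-\min\{p_i,1\}\big).
\]
In quantitative estimates, $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

\section{Problem Setting}\label{sec:setting}

As in \cite{Tang}, the observation is
\begin{equation}\label{model}
\y=(\A+\mathbf{E})\x+\mathbf{n}.
\end{equation}
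The entries of $\mathbf{E}$ and $\mathbf{n}$ are independent centered Gaussian variables with known variances $\sigma_e^2\geq0$ and $\sigma_n^2>0$, respectively. Thus
\[
\y\sim\mathcal{N}(\A\x,\sigma_\x^2\U_m),\qquad \sigma_\x^2=\sigma_n^2+\sigma_e^2\|\x\|^2 .
\]
Let $1\leq s<n$ and $\mathcal{X}_s=\{\z\in\mathbb{R}^n:|\supp\z|\leq s\}$. The class $\mathcal{U}$ consists of the estimators that are integrable with mean $\z$ under every $\z\in\mathcal{X}_s$, and
\[
\BB(\x)=\inf_{\hat\x\in\mathcal{U}}E_\x\|\hat\x-\x\|^2 .
\]
The components of $\hat\x$ can be optimized separately. Hence $\BB(\x)=\sigma_\x^2\sum_kB_k$, where $\sigma_\x^2B_k$ is the infimum of the variance at $\x$ over unbiased estimators of the $k$th entry.

Throughout, $S=\supp\x$ has exactly $s$ elements. For $i\in S$ we write
\[
\beta_i=\frac{x_i^2}{\sigma_\x^2},\qquad \beta=\min_{i\in S}\beta_i,\qquad
r=\frac{\|\x\|}{\sigma_\x},\qquad r_i=\sqrt{r^2-\beta_i},\qquad \kappa=m\sigma_e^4 .
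\]

\begin{prop}[{\cite[Theorems 1 and 4, Appendix E]{Tang}}]\label{prop:Tang}
Suppose that $\A_S$ has full column rank, and let $\mathbf{M}=(\A_S^\T\A_S)^{-1}$. Then
\[
\sigma_\x^2\sum_{k\in S}B_k\geq\CCRB(\x)=\sigma_\x^2\left[\operatorname{tr}\mathbf{M}
-\frac{2\kappa\|\mathbf{M}\x_S\|^2}{\sigma_\x^2+2\kappa\,\x_S^\T\mathbf{M}\x_S}\right].
\]
If $\A=\U_n$, then, with an explicit factor $\rho\in(0,1)$,
\begin{equation}\label{oldHCRB}
\BB(\x)\geq\CCRB(\x)+\sigma_\x^2(n-s)\,\rho\,\frac{\beta\e^{-\beta}}{\e^\beta-1}.
\end{equation}
\end{prop}

We call $\A^\T\A=\U_n$ the \emph{orthonormal case}. In this case $B_k$ has the same value $B$ for all $k\notin S$, by symmetry. The estimator $\A^\T\y$ shows that $B_k\leq1$ for all $k$. Also $\CCRB(\x)=\sigma_\x^2(s-\theta)$ with $\theta=2\kappa r^2/(1+2\kappa r^2)$. Therefore
\begin{equation}\label{split}
s-\theta+(n-s)B\leq\frac{\BB(\x)}{\sigma_\x^2}\leq s+(n-s)B,\qquad 0\leq\theta<1,
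\end{equation}
and the main task is to find $B$. Without perturbation the answer is known. We quote it for comparison only.

\begin{prop}[\cite{JungRKHS}]\label{prop:Jung}
If $\A=\U_n$ and $\sigma_e=0$, then $B=1-\prod_{i\in S}(1-\e^{-\beta_i})$.
\end{prop}

\section{The Hammersley-Chapman-Robbins Bound}\label{sec:HCRB}

We begin with general sensing matrices. Following an idea used for \eqref{plain} in \cite{Schmutzhard,JungRKHS}, we differentiate the unbiasedness condition at a test point of smaller support. The result is a limit of HCRBs.

\begin{thm}\label{thm:general}
If $\operatorname{rank}\A<n$, then $\BB(\x)=\infty$. Otherwise put $\G=(\A^\T\A)^{-1}$. For every $\z\neq\mathbf{0}$ with $\supp\z\subsetneq S$ and $w=\sigma_\z^2/\sigma_\x^2-1<1$,
\begin{multline*}
\BB(\x)\geq\CCRB(\x)\\
+\sigma_\x^2(1-w^2)^{\frac m2+1}
\exp\left(-\frac{\|\A(\z-\x)\|^2}{(1-w)\sigma_\x^2}\right)
\sum_{k\notin S}\left(G_{kk}-\frac{(\G\z)_k^2}{\z^\T\G\z}\right).
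\end{multline*}
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{app:general}.
\end{proof}

The first assertion is the singular-information obstruction of \cite{BenHaim} and \cite[Theorem 2]{Tang}, applied at the origin. In the second, a convenient $\z$ is obtained by deleting one entry of $\x$ and enlarging the others until $\|\z\|=\|\x\|$, so that $w=0$. If entry $i$ is deleted, $\|\z-\x\|^2/\sigma_\x^2$ equals
\[
\bar D_i=\beta_i+(r-r_i)^2=\frac{2\beta_i}{1+r_i/r}.
\]
In the orthonormal case all $s$ of these test points can be used together.

\begin{thm}\label{thm:explicit}
In the orthonormal case, $B\geq2\beta/(\e^{2\beta}-1)$ if $s=1$, and
\begin{equation}\label{explow}
B\geq\frac{\Lambda}{1+\Lambda},\qquad \Lambda=\sum_{i\in S}\frac{1}{\e^{\bar D_i}-1},
\end{equation}
if $s\geq2$. Moreover, if $b=\lfloor(m-s-1)/s\rfloor\geq1$, then
\begin{equation}\label{expup}
B\leq\Pi(q),\qquad q_i=\exp\left(-\beta_i+\frac{\beta_i^2}{2b}\right),\quad i\in S.
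\end{equation}
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{app:explicit}.
\end{proof}

Together with \eqref{split}, Theorem~\ref{thm:explicit} strictly improves \eqref{oldHCRB} for all parameter values. For $s=1$, the new bound on $B$ is $2/(1+\e^{-\beta})>1$ times $\beta\e^{-\beta}/(\e^\beta-1)$. For $s\geq2$, the inequality $r^2\geq s\beta$ gives
\begin{equation}\label{chi}
\min_i\bar D_i\leq\chi_s\beta,\qquad \chi_s=\frac{2}{1+\sqrt{1-1/s}}<1.172,
\end{equation}
and therefore
\[
\frac{\Lambda}{1+\Lambda}\geq\e^{-\chi_s\beta}>\e^{-3\beta/2}\frac{\beta/2}{\sinh(\beta/2)}
=\frac{\beta\e^{-\beta}}{\e^\beta-1}.
\]

\section{The Barankin Bound}\label{sec:BB}

The exponents in \eqref{explow} and \eqref{expup} differ, and in general neither is correct. The correct exponent is
\begin{equation}\label{Di}
D_i=\beta_i+\min_{r_i\leq t\leq r}\left[(t-r_i)^2+\frac\kappa2(r^2-t^2)^2\right].
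\end{equation}
It satisfies $\beta_i\leq D_i\leq\bar D_i\leq2\beta_i$. The minimizer is the positive root of $\kappa t^3+(1-\kappa r^2)t=r_i$.

\begin{thm}\label{thm:main}
Let $\A^\T\A=\U_n$ and $2\leq s<n\leq m$. Put
\[
P=1-\prod_{i\in S}\big(1-\e^{-D_i}\big),\qquad \Phi(\x)=\sigma_\x^2\big[s+(n-s)P\big].
\]
There is an absolute constant $C$ such that, for all $\sigma_e\geq0$, all $\sigma_n>0$ and all $\x$ with $s$ nonzero entries,
\begin{equation}\label{mainineq}
\frac{1}{1+Cs^{-1/50}}\leq\frac{\BB(\x)}{\Phi(\x)}\leq1+Cs^{-1/50}.
\end{equation}
If $\beta\geq120\ln s$, then $s^{-1/50}$ may be replaced by $s^{-1}$.
\end{thm}
\begin{proof}
This is proved in Appendix~\ref{app:main}.
\end{proof}

The three terms of \eqref{Di} are the costs of confusing $\x$ with a signal that lacks entry $i$. Deleting the entry costs $\beta_i$. Stretching the remaining entries to norm $t\sigma_\x$ costs $(t-r_i)^2$. Any energy still missing lowers the variance of all $m$ measurements, and this gives the last term. For $\sigma_e=0$ we have $D_i=\beta_i$, and $\Phi$ is the exact BB of \cite{JungRKHS}. As $\kappa\to\infty$, $D_i$ tends to $\bar D_i$. As $\beta\to0$, $P$ tends to one, so $\Phi/\sigma_\x^2$ passes continuously to the value $n$.

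The upper bound in \eqref{mainineq} requires estimators that are exactly unbiased although the noise variance changes with the parameter. We build them from two known devices. One is the unbiased estimation of an entire function of a normal mean by means of an imaginary residual \cite{Stefanski,SND}. The other is the use of $s+1$ odd factors to obtain unbiased estimators of zero \cite{JungSSNM}. Our starting estimator is modeled on the product form in \cite{JungRKHS}. The step that raises the exponent from $\beta_i$ to $D_i$ is a correction that compares the energy on a candidate support with the energy implied by the noise level.

\subsection{Gap between the CCRB and the BB}

Theorem~\ref{thm:main}, with one further construction on the support, decides when the CCRB can be approached by globally unbiased estimators.

\begin{corol}\label{cor:gap}
Consider any sequence of problems as in Theorem~\ref{thm:main} with $n\to\infty$. Then $\BB/\CCRB\to1$ if and only if $(n-s)P/s\to0$. Likewise, $\BB/\CCRB\to\infty$ if and only if $(n-s)P/s\to\infty$.
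\end{corol}
\begin{proof}
This is proved in Appendix~\ref{app:cor}.
\end{proof}

\subsection{Further Analysis of the BB}

For strong signals with entries of equal magnitude, the analysis of \eqref{oldHCRB} in \cite{Tang} places a transition near $\sigma_e^2=1/s$. The BB itself separates from the CCRB at a perturbation variance smaller by a factor of order $\ln n$.

\begin{corol}\label{cor:transition}
In the orthonormal case, let $n\to\infty$ and $2\leq s=o(n)$. Suppose that the nonzero entries of $\x$ have equal magnitude and that $\sigma_n^2=o(\sigma_e^2\|\x\|^2)$. For a fixed $\tau>0$, let
\[
\sigma_e^2=\tau\cdot\frac{2\big(1-\sqrt{1-1/s}\big)}{\ln n}.
\]
Then $\BB/\CCRB\to1$ if $\tau<1$, and $\BB/\CCRB\to\infty$ if $\tau>1$.
\end{corol}
\begin{proof}
This is also proved in Appendix~\ref{app:cor}.
\end{proof}

To compare with earlier formulas, fix $s$ in this setting. Then $\e^{-\beta}=n^{-1/(\chi_s\tau)+o(1)}$ and $\e^{-D_i}=n^{-1/\tau+o(1)}$. For $1<\tau<2/\chi_s$, the right side of \eqref{oldHCRB} is asymptotic to the CCRB, whereas $\BB/\CCRB=n^{1-1/\tau+o(1)}$. For $1/\chi_s<\tau<1$, the BB is asymptotic to the CCRB, whereas Proposition~\ref{prop:Jung} with noise variance $\sigma_\x^2$ gives a value larger by a power of $n$. In this second range, matrix perturbation is far less harmful to unbiased estimation than measurement noise of the same power.

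\section{Numerical Results}\label{sec:num}

Table~\ref{tab} evaluates the explicit bounds for $m=n=10^4$, $s=10$ and $\beta_i=\beta$. To make the entries independent of $\sigma_e$, we use $\theta=0$ and $\rho=1$ in \eqref{oldHCRB}, and $\theta=1$ in our lower bound. Both choices favor the earlier bound. At $\beta=5$ the lower bound improves by a factor above $45$, and the BB is located within a factor of $1.2$.

\begin{table}[h]
\centering
\caption{Bounds on $\BB(\x)/\sigma_\x^2$, rounded.}\label{tab}
\medskip
\begin{tabular}{c|c|c|c}
\hline
$\beta$ & Earlier lower bound \eqref{oldHCRB} & Lower bound from \eqref{explow} & Upper bound from \eqref{expup}\\
\hline
2 & 434 & 5950 & 7680\\
5 & 12.3 & 569 & 672\\
8 & 10.1 & 36.0 & 44.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

For sensing matrices with orthonormal columns and $s\geq2$, we have determined the BB under matrix perturbation up to an absolute constant, and asymptotically exactly as $s\to\infty$. This settles when the CCRB is asymptotically attainable and gives a sharp transition value for the perturbation.

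Several limitations remain. The constant in Theorem~\ref{thm:main} is very large and the exponent $1/50$ has not been optimized, so Theorem~\ref{thm:explicit} is the one to use numerically. For $s=1$ and for non-orthonormal matrices, we have not obtained matching bounds. Finally, the estimators behind the upper bounds depend on the point $\x$, as the definition of the BB allows. They establish tightness and are not recovery algorithms.

\appendix

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

In all appendices we divide $\y$, the parameter and $\sigma_n$ by $\sigma_\x$. This leaves $\sigma_e$ unchanged and makes $\sigma_\x=1$. Put $\epsilon=\sigma_e^2$ and
\[
v_\z=\sigma_n^2+\epsilon\|\z\|^2=1+w_\z,\qquad w_\z=\epsilon(\|\z\|^2-r^2).
\]
Let $L^2$ be the space of statistics that are square integrable under $\x$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\nn{\cdot}$. Let $L_\z=p(\y;\z)/p(\y;\x)$.

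Take $\z,\z'$ with $w=w_\z<1$ and $w'=w_{\z'}<1$, and put $\uu=\A(\z-\x)$, $\uu'=\A(\z'-\x)$. Completing the square shows that $L_\z L_{\z'}\,p(\y;\x)$ equals
\begin{equation}\label{kernel}
K(\z,\z')=(1-ww')^{-m/2}\exp\frac{2\uu^\T\uu'+w'\|\uu\|^2+w\|\uu'\|^2}{2(1-ww')}
\end{equation}
times the density of $\mathcal{N}(\mathbf{m}_*,v_*\U_m)$, where
\[
v_*=\frac{v_\z v_{\z'}}{1-ww'},\qquad \mathbf{m}_*=\A\x+v_*\left(\frac{\uu}{v_\z}+\frac{\uu'}{v_{\z'}}\right).
\]
Locally in the open set $\{w_\z<1\}$, the function $L_\z$ and its gradient are dominated by a multiple of $\e^{c\|\y\|^2}$ with $c<1/4$, which lies in $L^2$. Thus $\z\mapsto\langle T,L_\z\rangle$ may be differentiated under the integral for every $T\in L^2$.

Let $T\in L^2$ be unbiased for the $k$th entry. If $|\supp\z|<s$, then $\mathcal{X}_s$ contains every coordinate line through $\z$. Hence, if also $w_\z<1$,
\begin{equation}\label{deriv}
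\langle T,\partial_\hh L_\z\rangle=h_k\qquad\text{for all }\hh\in\mathbb{R}^n .
\end{equation}
For $\hh\perp\z$ we have $\partial_\hh v_\z=0$, so $\partial_\hh L_\z=L_\z(\A\hh)^\T(\y-\A\z)/v_\z$. If $\A\hh=\mathbf{0}$ and $h_k\neq0$, this contradicts \eqref{deriv} at $\z=\mathbf{0}$. The first assertion follows.

Now take $\z$ as in the theorem, $k\notin S$ and $\hh\perp\z$. Since $\langle T,L_\z\rangle=z_k=0$, we may replace $\A\z$ by $\mathbf{m}_*$ (computed for $\z'=\z$) in \eqref{deriv}. The Cauchy-Schwarz inequality gives
\[
h_k^2\leq\nn{T}^2K(\z,\z)\frac{v_*}{v_\z^2}\|\A\hh\|^2
=\nn{T}^2(1-w^2)^{-\frac m2-1}\e^{\|\uu\|^2/(1-w)}\|\A\hh\|^2 .
\]
The maximum of $h_k^2/\|\A\hh\|^2$ over nonzero $\hh\perp\z$ is $G_{kk}-(\G\z)_k^2/(\z^\T\G\z)$. Since $x_k=0$, the variance of $T$ is $\nn{T}^2$. Summing over $k\notin S$ and using Proposition~\ref{prop:Tang} completes the proof.

\section{Proof of Theorem \ref{thm:explicit}}\label{app:explicit}

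From now on $\A^\T\A=\U_n$. After rotating $\y$ and padding the parameter with zeros, we have $\y\sim\mathcal{N}(\z,v_\z\U_m)$. After sign changes, $x_i=\sqrt{\beta_i}$ for $i\in S$. Fix $k\in\{1,\dots,n\}\setminus S$.

\subsection{The lower bounds}

If $\supp\z\subsetneq S$ and $w_\z<1$, put $\Psi_\z=y_kL_\z/v_\z$. By \eqref{deriv}, $\langle T,\Psi_\z\rangle=1$ for every unbiased $T\in L^2$. Together with \eqref{kernel}, this gives, for real weights $a_j$,
\begin{equation}\label{test}
B\geq\frac{(\sum_ja_j)^2}{\|\sum_ja_j\Psi_{\z_j}\|_*^2},\qquad
\langle\Psi_\z,\Psi_{\z'}\rangle=\frac{K(\z,\z')}{1-ww'}.
\end{equation}
For $\emptyset\neq I\subsetneq S$ put $\beta_I=\sum_{i\in I}\beta_i$. Let $\z^I$ be obtained from $\x$ by setting the entries in $I$ to zero and multiplying the others by $c_I=(1-\beta_I/r^2)^{-1/2}$. Then $w_{\z^I}=0$, so that
\begin{multline}\label{sphere}
\ln\langle\Psi_{\z^I},\Psi_{\z^{I'}}\rangle=(\z^I-\x)^\T(\z^{I'}-\x)\\
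=\beta_{I\cap I'}-(c_{I'}-1)\beta_{I\setminus I'}-(c_I-1)\beta_{I'\setminus I}
+(c_I-1)(c_{I'}-1)(r^2-\beta_{I\cup I'}).
\end{multline}
For $I=I'=\{i\}$ this equals $\bar D_i$. For distinct singletons it is nonpositive, because $(c_{\{i\}}-1)r_i^2=(r-r_i)r_i\leq\beta_i$. With the weights $a_i=1/(\e^{\bar D_i}-1)$, the denominator in \eqref{test} is therefore at most $\Lambda^2+\Lambda$. This proves \eqref{explow}.

For $s=1$, let $\z_\pm$ have the single nonzero entry $\pm r$ in position $k$. Then $\langle T,L_{\z_+}-L_{\z_-}\rangle=2\sqrt\beta$, and $\nn{L_{\z_+}-L_{\z_-}}^2=2(\e^{2\beta}-1)$ by \eqref{kernel}. The stated bound follows.

\subsection{The upper bound}

Call a statistic in $L^2$ \emph{null} if it is integrable with mean zero under every $\z\in\mathcal{X}_s$. Let $\mathcal{Z}$ be the $L^2$ closure of the space of null statistics. Since $y_k$ is unbiased,
\begin{equation}\label{dist}
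B=\inf_{N\in\mathcal{Z}}\nn{y_k-N}^2 .
\end{equation}
Say that a statistic in $L^2$ is \emph{attached} to an index set $R$ if it depends only on $\y_R$, is integrable under every $\z$, and has mean zero whenever $\z_R=\mathbf{0}$. A product of $s+1$ statistics attached to disjoint sets is null. Indeed, the factors are independent, and an $s$-sparse vector vanishes on one of the sets.

\begin{lem}\label{lem:prod}
Let $N_1,\dots,N_j$ depend on disjoint sets of coordinates that do not contain $k$. If $y_k\prod_iN_i$ is null and $\nn{1-N_i}^2\leq q_i$, then $B\leq\Pi(q)$.
\end{lem}
\begin{proof}
We may assume that all $q_i<1$. For $0\neq N\in L^2$ we have $\min_c\nn{1-cN}^2=1-(E_\x N)^2/\nn{N}^2$. Thus $(E_\x N_i)^2/\nn{N_i}^2\geq1-q_i$. These ratios multiply by independence. Now use $y_k(1-c\prod_iN_i)$ with the best $c$.
\end{proof}

A \emph{pool} is a nonempty index set $J$ disjoint from $S\cup\{k\}$. Let $b=|J|$, let $\om,\om'$ be independent and uniform on the unit sphere of $\mathbb{R}^J$, and put $\xi=\om^\T\om'$. This variable is symmetric, and $E\xi^{2j}\leq(2j-1)!!\,b^{-j}$. Hence
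\begin{equation}\label{xi}
E\e^{t\xi}\leq\e^{t^2/(2b)}\quad(t\in\mathbb{R}),\qquad
E\e^{t|\xi|}\leq1+\frac{4t}{\sqrt b}\quad(0\leq t\leq\sqrt b).
\end{equation}
The second bound follows from the first, from $\e^{t|\xi|}\leq1+t|\xi|\e^{t|\xi|}$, and from the Cauchy-Schwarz inequality.

Consider entire functions $f$ that are real on $\mathbb{R}$ and bounded by a multiple of $\e^{c|\zeta|^2}$ for some $c<1/4$. For $l\in S\cup\{k\}$ define
\[
[f]_l=E_{\om}f(y_l+\mathrm{i}\,\om^\T\y_J).
\]
By the symmetry $\om\mapsto-\om$, this statistic is real, and it is odd in $y_l$ if $f$ is odd. The first assertion of the next lemma is the device of \cite{Stefanski,SND}.

\begin{lem}\label{lem:lift}
If $f$ has exponential type, then $[f]_l$ is integrable under every $\z$, and its mean is $f(z_l)$ whenever $\z_J=\mathbf{0}$. For all $f,g$ as above,
\begin{equation}\label{inner}
\langle[f]_l,[g]_l\rangle=E\sum_{j\geq0}\frac{(1+\xi)^j}{j!}f^{(j)}(x_l)g^{(j)}(x_l).
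\end{equation}
In particular $\nn{[f]_l}^2=E\,Q_{1+\xi}(f)$. Here $Q_t(f)=E|f(x_l+\sqrt t\,\eta)|^2$, and $\eta$ is a circular complex Gaussian variable with $E|\eta|^2=1$.
\end{lem}
\begin{proof}
If $\z_J=\mathbf{0}$, the variable $y_l+\mathrm{i}\om^\T\y_J$ is circularly symmetric about $z_l$, whatever the value of $v_\z$. The first assertion is then the mean value property.

Next fix $\om,\om'$. Put $\zeta=y_l-x_l+\mathrm{i}\om^\T\y_J$, and define $\zeta'$ in the same way with $\om'$. Then $E_\x\exp(a\zeta+a'\overline{\zeta'})=\exp(aa'(1+\xi))$, so
\[
E_\x\big[\zeta^j(\overline{\zeta'})^{j'}\big]=\delta_{jj'}\,j!\,(1+\xi)^j .
\]
By the growth condition and circular symmetry, the Taylor series of $f(x_l+\zeta)$ and $g(x_l+\zeta')$ converge in $L^2$. Taking their inner product and averaging over $\om,\om'$ gives \eqref{inner}. The last assertion follows from $E[\eta^j\bar\eta^{j'}]=\delta_{jj'}j!$.
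\end{proof}

For $0\leq t\leq2$ and real $\mu,\gamma$ with $|\mu|<1/2$, a Gaussian integral gives
\begin{equation}\label{gauss}
Q_t\big(\e^{\mu\zeta^2/2-\gamma\zeta}\big)=(1-\mu^2t^2)^{-1/2}
\exp\frac{\mu x_l^2-2\gamma x_l+t\gamma^2}{1-\mu t}.
\end{equation}
For $l\in S$ and a \emph{level} $0<h_l\leq\beta_l$, put $\gamma_l=h_l/x_l$ and
\[
F_l=[\e^{-\gamma_l\zeta}]_l=\e^{-\gamma_ly_l}E_{\om}\cos(\gamma_l\om^\T\y_J).
\]
Then $1-F_l$ is attached to $\{l\}\cup J$. Since $\gamma_l^2\leq h_l$, equations \eqref{xi} and \eqref{gauss} give
\begin{equation}\label{Fnorm}
\nn{F_l}^2=E\e^{-2h_l+(1+\xi)\gamma_l^2}\leq\e^{-h_l+h_l^2/(2b)} .
\end{equation}
To prove \eqref{expup}, choose $s$ disjoint pools of size $b$, take $h_l=\beta_l$, and apply Lemma~\ref{lem:prod} with $N_l=1-F_l$.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The function $\Pi$ is nondecreasing and $1$-Lipschitz in each argument. It also satisfies
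\begin{equation}\label{Pi}
\Pi(tp)\leq t\,\Pi(p)\quad(t\geq1),\qquad
\frac{\lambda}{1+\lambda}\leq1-\e^{-\lambda}\leq\Pi(p)\leq\lambda,\quad \lambda=\sum_ip_i .
\end{equation}
The first inequality follows from $\Pi(p)=\sum_i\bar p_i\prod_{l<i}(1-\bar p_l)$, where $\bar p_i=\min\{p_i,1\}$.

By \eqref{split}, it is enough to compare $B$ with $P$, or to show that both contribute little. We treat three ranges of $\beta$, which together cover all cases.

\subsection{The range $\beta>4\ln n$}\label{ss:high}

The statistic $y_k\prod_{l\in S}\operatorname{sgn}y_l$ is null. Hence
\begin{equation}\label{high}
B\leq4\sum_{l\in S}\Pr(y_l<0)\leq2s\e^{-\beta/2}\leq\frac{2s}{n^2},\qquad P\leq s\e^{-\beta}\leq\frac{s}{n^4}.
\end{equation}
Both $\BB$ and $\Phi$ therefore lie in $[s-1,s+2]$, which proves the theorem in this range.

\subsection{The range $120\ln s\leq\beta\leq4\ln n$}\label{ss:mid}

Since $\BB$ and $\Phi$ lie in $[s-1,n]$, we may assume that $n$ exceeds a large absolute constant. We show that $B/P$ and $P/B$ are at most $1+C/s$. Note that $s\leq m^{1/30}$ and $\beta\leq4\ln m$.

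Put $W=\{i\in S:\beta_i\leq2\beta\}$ and $\lambda=\sum_{i\in W}\e^{-D_i}$. By \eqref{chi},
\begin{equation}\label{lam}
\e^{-1.172\beta}\leq\lambda\leq s\e^{-\beta}\leq1/s .
\end{equation}
Also $\sum_{i\in S\setminus W}\e^{-D_i}\leq s\e^{-2\beta}\leq\lambda/s$. By \eqref{Pi}, $P$ and $\lambda$ agree within a factor $1+1/s$. It remains to compare $B$ with $\lambda$.

Let $t_i$ be the minimizer in \eqref{Di}. The first-order condition lets us define
\begin{equation}\label{mu}
\mu_i=1-r_i/t_i=\kappa(r^2-t_i^2).
\end{equation}
For $i\in W$ we have $\beta_i/r^2\leq2/(s+1)\leq2/3$ and $\mu_i\leq1-\sqrt{1-\beta_i/r^2}\leq\beta_i/r^2$. Hence
\begin{equation}\label{mubounds}
0\leq\mu_i\leq\min\{0.43,\,2/s\},\qquad \mu_i^2r^2\leq2\beta .
\end{equation}

\paragraph{Lower bound.}
For $i\in W$, let $\z_i$ be obtained from $\x$ by setting entry $i$ to zero and rescaling to norm $t_i$. Put $\uu_i=\z_i-\x$ and $w_i=w_{\z_i}\leq0$. Then $\|\uu_i\|^2+mw_i^2/2=D_i\leq4\beta$, so $w_i^2\leq8\beta/m$. By \eqref{kernel} and \eqref{test},
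\[
\ln\langle\Psi_{\z_i},\Psi_{\z_j}\rangle=\uu_i^\T\uu_j+\frac m2w_iw_j+O\big(\beta^{3/2}m^{-1/2}\big),
\]
and the error is $O(1/s)$. For $i=j$ the main term is $D_i$.

The $i$th entry of $\uu_i$ is negative. Its other entries are nonnegative and have norm $t_i-r_i$. So for $i\neq j$ the main term is at most
\[
(t_i-r_i)(t_j-r_j)+\frac m2w_iw_j\leq\frac{(D_i-\beta_i)+(D_j-\beta_j)}2\leq\frac{D_i+D_j}2-\beta .
\]
With the weights $\e^{-D_i}$, the denominator in \eqref{test} is at most $\e^{C/s}\lambda(1+s\e^{-\beta})$. Hence $B\geq\lambda/(1+C/s)$.

\paragraph{Upper bound, step 1: the estimator.}
Give each $l\in S\cup\{k\}$ its own pool $J_l$ of size $b=\lfloor\sqrt m\rfloor$, with all pools disjoint. The remaining $d=m-(s+1)(b+1)$ coordinates form a pool $J_0$. Define $F_l$ with the level $h_l=\min\{\beta_l,2\beta\}$. By \eqref{Fnorm}, $\nn{F_l}\leq2\e^{-h_l/2}$.

Put $g_\mu(\zeta)=\e^{\mu\zeta^2/2}$ and $\phi(\zeta)=\operatorname{erf}(\zeta/\sqrt5)$, and define
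\[
V_\mu=\e^{\mu\sigma_n^2/(2\epsilon)}E_{\om}\cos\big(\sqrt{\mu/\epsilon}\;\om^\T\y_{J_0}\big),\qquad
Y_i(\mu)=V_\mu\,[\zeta g_\mu]_k\prod_{l\in S\setminus\{i\}}[\phi g_\mu]_l .
\]
If $\epsilon=0$, then all $\mu_i$ vanish. We then set $V_0=1$, omit step 2, and read $\mu_i^2/\kappa$ as zero. If $\epsilon>0$, then $V_\mu$ is entire in $\mu$, and the Gaussian characteristic function gives
\begin{align}
E_\z V_\mu&=\e^{-\mu\|\z\|^2/2}&&\text{if }\z_{J_0}=\mathbf{0},\label{Vmean}\\
\nn{V_\mu}^2&=\e^{-\mu r^2}E\cosh(\mu\xi/\epsilon)\leq\exp\left(-\mu r^2+\frac md\cdot\frac{\mu^2}{2\kappa}\right)&&\text{if }\mu\geq0.\label{Vnorm}
\end{align}
In \eqref{Vnorm}, $\xi$ refers to the pool $J_0$. We shall use
\[
T=y_k\Big(1-\prod_{l\in S}(1-F_l)\Big)+\sum_{i\in W}F_i\big(Y_i(\mu_i)-Y_i(0)\big).
\]

\paragraph{Step 2: $T-y_k$ belongs to $\mathcal{Z}$.}
The statistic $y_k\prod_l(1-F_l)$ is null. The other terms need not be integrable when $v_\z$ is large, so we approximate them by null statistics. First replace $\phi$ by
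\[
\phi_R(\zeta)=\frac2\pi\int_0^R\e^{-5a^2/4}\,\frac{\sin a\zeta}{a}\,\mathrm{d}a,
\]
which is odd and of exponential type. Expand $Y_i(\mu)=\sum_{j\geq0}\mu^jY_{i,j}$. Each $Y_{i,j}$ grows at most exponentially in $\|\y\|$. It is odd in $y_l$ for every $l$ in $S_i=(S\setminus\{i\})\cup\{k\}$, and it is independent of $F_i$.

Let $\z\in\mathcal{X}_s$. If $z_l=0$ for some $l\in S_i$, then $E_\z Y_{i,j}=0$ by oddness. Otherwise $\supp\z=S_i$, so $\z$ vanishes on all pools. In that case, Lemma~\ref{lem:lift} and \eqref{Vmean}, applied to each Taylor coefficient of the independent factors, give the identity of formal power series
\[
\sum_j\mu^jE_\z Y_{i,j}=\e^{-\mu\|\z\|^2/2}\,z_k\e^{\mu z_k^2/2}\prod_{l\in S\setminus\{i\}}\phi_R(z_l)\e^{\mu z_l^2/2}
=z_k\prod_{l\in S\setminus\{i\}}\phi_R(z_l).
\]
The right side does not depend on $\mu$. Hence $F_iY_{i,j}$ is null for every $j\geq1$.

On the complex disc $|\mu|\leq0.45$ we have $|g_\mu(\zeta)|\leq\e^{0.225|\zeta|^2}$. Each of the independent factors of $Y_i(\mu)$ is therefore dominated on this disc by a fixed statistic in $L^2$. By Cauchy's estimates, the Taylor series converges in $L^2$ at $\mu_i\leq0.43$. Thus $F_i(Y_i(\mu_i)-Y_i(0))\in\mathcal{Z}$ when $\phi_R$ is used.

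Finally, $\phi_R\to\phi$ pointwise as $R\to\infty$, and $|\phi_R(\zeta)|\leq C|\zeta|\e^{(\operatorname{Im}\zeta)^2/5}$. For $0\leq\mu\leq0.43$ this gives $|\phi_Rg_\mu|\leq C|\zeta|\e^{0.215|\zeta|^2}$. By dominated convergence, $[\phi_Rg_\mu]_l\to[\phi g_\mu]_l$ in $L^2$. Hence $T-y_k\in\mathcal{Z}$, and $B\leq\nn{T}^2$ by \eqref{dist}.

\paragraph{Step 3: the main terms.}
For $i\in W$ put
\[
X_i=F_i\,V_{\mu_i}\,[\zeta g_{\mu_i}]_k\prod_{l\in S\setminus\{i\}}[g_{\mu_i}]_l ,
\]
and write $\mu=\mu_i$. Since $x_k=0$, for the $k$th factor we have $Q_t(\zeta g_\mu)=t(1-\mu^2t^2)^{-3/2}$. Hence $\nn{[\zeta g_\mu]_k}^2\leq(1-4\mu^2)^{-3/2}$. For $l\in S$, equations \eqref{gauss}, \eqref{mubounds} and \eqref{xi} give
\[
\nn{[g_\mu]_l}^2\leq\frac{\e^{\mu\beta_l/(1-\mu)}}{\sqrt{1-4\mu^2}}\,E\e^{C\mu^2\beta_l|\xi|}
\leq\frac{1}{\sqrt{1-4\mu^2}}\exp\left(\frac{\mu\beta_l}{1-\mu}+\frac{C\mu^2\beta_l}{\sqrt b}\right).
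\]
Multiply these bounds with \eqref{Fnorm} and \eqref{Vnorm}. Using \eqref{mubounds}, $m/d-1\leq Cs/\sqrt m$ and $\mu^2/(2\kappa)\leq D_i-\beta_i\leq2\beta$, we obtain
\[
\ln\nn{X_i}^2\leq-\beta_i-\mu r^2+\frac{\mu r_i^2}{1-\mu}+\frac{\mu^2}{2\kappa}
+C\left(\frac1s+\frac{\beta^2}b+\frac\beta{\sqrt b}+\frac{s\beta}{\sqrt m}\right).
\]
The last term is $O(1/s)$. By \eqref{mu} we have $r_i=(1-\mu)t_i$, and so
\[
-\mu r^2+\frac{\mu r_i^2}{1-\mu}+\frac{\mu^2}{2\kappa}=-\mu^2t_i^2-\frac{\mu^2}{2\kappa}=\beta_i-D_i .
\]
Thus $\nn{X_i}^2\leq(1+C/s)\e^{-D_i}$.

For $i\neq j$, the inner product $\langle X_i,X_j\rangle$ factors over the blocks $\{l\}\cup J_l$ and $J_0$. On the block of $i$, formula \eqref{inner} gives
\[
0<\langle F_i,[g_{\mu_j}]_i\rangle=\e^{-\beta_i}E\,g_{\mu_j}(-\xi x_i)\leq\e^{-\beta_i}g_{\mu_j}(x_i)
\leq\e^{-\beta_i/2}\nn{F_i}\nn{[g_{\mu_j}]_i}.
\]
Here we used $\nn{F_i}^2=\e^{-\beta_i}E\e^{\beta_i\xi}\geq\e^{-\beta_i}$ and $\nn{[g_{\mu_j}]_i}\geq g_{\mu_j}(x_i)$. The same estimate holds on the block of $j$. Applying the Cauchy-Schwarz inequality on the other blocks yields $|\langle X_i,X_j\rangle|\leq\e^{-\beta}\nn{X_i}\nn{X_j}$. Consequently,
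\begin{equation}\label{mainterms}
\Big\|\sum_{i\in W}X_i\Big\|_*^2\leq(1+s\e^{-\beta})\sum_{i\in W}\nn{X_i}^2\leq(1+C/s)\lambda .
\end{equation}

\paragraph{Step 4: the remainder.}
The formula $\operatorname{erfc}\zeta=\frac2{\sqrt\pi}\e^{-\zeta^2}\int_0^\infty\e^{-a^2-2a\zeta}\,\mathrm{d}a$ gives $|\operatorname{erfc}\zeta|\leq|\e^{-\zeta^2}|$ for $\operatorname{Re}\zeta\geq0$. Since $\operatorname{erfc}\zeta=2-\operatorname{erfc}(-\zeta)$, for $l\in S$ and all $\zeta\in\mathbb{C}$ we get
\[
|1-\phi(\zeta)|\leq2|\e^{-x_l\zeta/2}|+|\e^{-\zeta^2/5}| .
\]
Let $0\leq\mu\leq0.43$ and $0\leq t\leq2$. By \eqref{gauss}, $Q_t(\e^{-x_l\zeta/2}g_\mu)\leq\e^{-\beta_l/2}Q_t(g_\mu)$, and
\[
\frac{Q_t(g_{\mu-2/5})}{Q_t(g_\mu)}\leq\frac53\exp\left(-\frac{2\beta_l/5}{(1-\mu t)(1-\mu t+2t/5)}\right)\leq\frac53\,\e^{-2\beta_l/9}.
\]
Lemma~\ref{lem:lift} now gives
\begin{equation}\label{phi}
\nn{[\phi g_\mu]_l-[g_\mu]_l}\leq4\e^{-\beta/9}\nn{[g_\mu]_l}.
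\end{equation}
Write
\begin{multline*}
T-\sum_{i\in W}X_i=y_k\sum_{I\subset S,\,|I|\geq2}(-1)^{|I|+1}\prod_{l\in I}F_l+y_k\sum_{i\in S\setminus W}F_i\\
+\sum_{i\in W}F_i\big(y_k-Y_i(0)\big)+\sum_{i\in W}\big(F_iY_i(\mu_i)-X_i\big).
\end{multline*}
By independence, the first two sums have norm $O(s^2\e^{-\beta})$. In the last two sums, expand the products over $l$ and use \eqref{phi}, noting that $[\zeta]_k=y_k$. Each summand then has norm at most $C\e^{-\beta/2}\big((1+4\e^{-\beta/9})^s-1\big)$. By \eqref{lam}, the whole remainder has norm at most
\[
Cs^2\e^{-11\beta/18}\leq Cs^2\e^{-\beta/40}\sqrt\lambda\leq\frac Cs\sqrt\lambda .
\]
Together with \eqref{mainterms}, this proves $B\leq(1+C/s)\lambda$.

\subsection{The range $\beta<120\ln s$}\label{ss:low}

By \eqref{explow} and $D_i\leq\bar D_i\leq2\beta_i$,
\begin{equation}\label{crude}
s^{-240}\leq\e^{-2\beta}\leq B\leq1,\qquad \e^{-2\beta}\leq P\leq1 .
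\end{equation}
We may therefore assume that $s$ exceeds a large absolute constant. If $r^2\leq\sqrt s$, then $\beta\leq s^{-1/2}$ and \eqref{crude} again suffices. So assume $r^2>\sqrt s$.

Put $H=122\ln s$, $h_i=\min\{\beta_i,H\}$ and $p_i=\e^{-h_i}$. Then $\Pi(p)\geq s^{-120}$, while the indices with $\beta_i>H$ contribute at most $s^{-121}$ to $\sum_ip_i$. For the other indices, $D_i-\beta_i\leq(r-r_i)^2\leq\beta_i^2/r^2\leq H^2/\sqrt s$. By \eqref{Pi},
\[
P\leq\Pi(p)\leq\big(1+Cs^{-1/3}\big)P .
\]
It remains to compare $B$ with $\Pi(p)$.

\paragraph{Lower bound.}
Start with $S'=\{i\in S:\beta_i\leq H\}$. If $\sum_{S'}p_i>0.1\ln s$, replace $S'$ by a subset on which this sum lies in $(0.1\ln s,\,0.1\ln s+1]$. Put $\lambda'=\sum_{S'}p_i$ and $\Pi'=\Pi((p_i)_{i\in S'})$. In both cases \eqref{Pi} gives
\[
\Pi'\geq(1-s^{-0.1})\Pi(p),\qquad \lambda'\leq0.1\ln s+1,\qquad \lambda'\leq C\,\Pi'\ln s .
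\]
Write $p_I=\prod_{i\in I}p_i$. Summing over all nonempty $I,I'\subset S'$, we have the identities
\begin{equation}\label{incl}
\sum_I(-1)^{|I|+1}p_I=\Pi',\qquad \sum_{I,I'}(-1)^{|I|+|I'|}p_{I\cup I'}=\Pi' .
\end{equation}
The pairs with $|I\cup I'|=j$ have total absolute weight at most $(3\lambda')^j/j!$. With $\ell=\lceil\ln s\rceil$, it follows that
\[
\sum_{I,I'}p_{I\cup I'}\leq3\lambda'\e^{3\lambda'}\leq C\lambda's^{0.3},\qquad
\sum_{|I\cup I'|>\ell}p_{I\cup I'}\leq3\lambda'\e^{3\e\lambda'-\ell}\leq C\lambda's^{-0.18}.
\]
Apply \eqref{test} to the points $\z^I$ with $I\subset S'$ and $1\leq|I|\leq\ell$, using the weights $a_I=(-1)^{|I|+1}p_I$. For these sets $\beta_I\leq\ell H\leq r^2/2$, so $0\leq c_I-1\leq\beta_I/r^2$. By \eqref{sphere},
\[
p_Ip_{I'}\langle\Psi_{\z^I},\Psi_{\z^{I'}}\rangle=p_{I\cup I'}\big(1+O(\ell^2H^2/\sqrt s)\big).
\]
Comparing with \eqref{incl}, both $\sum_Ia_I$ and $\|\sum_Ia_I\Psi_{\z^I}\|_*^2$ equal $\Pi'(1+O(s^{-0.1}))$. Hence $B\geq(1-Cs^{-0.1})\Pi(p)$.

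\paragraph{Upper bound.}
If $n-s\leq s^{0.98}$, then $\BB$ and $\Phi$ lie in $[s-1,s+s^{0.98}]$ and \eqref{mainineq} holds. If $\sum_ip_i\geq\ln s$, then $\Pi(p)\geq1-1/s$ and the bound $B\leq1$ suffices. Assume that neither case occurs. There may be too few coordinates to give every entry a large pool, so pools will be shared.

At most $s^{0.9}\ln s$ indices have $\beta_i<0.9\ln s$. Make each of them a group by itself. Split the other indices of $S$ into as few groups as possible of size at most $g=\lceil s^{0.05}\rceil$. There are at most $2s^{0.95}$ groups in all. We can thus give each group $\Gamma$ two pools $J_\Gamma,J'_\Gamma$ of size $b=\lfloor s^{0.03}/5\rfloor$, with all pools disjoint. Note that $H^2/b=O(s^{-0.02})$.

For $i\in\Gamma$, define $F_i$ and $F_i'$ with the level $h_i$ and the pools $J_\Gamma$ and $J'_\Gamma$, respectively. Put $\varsigma_I=\prod_{l\in I}\operatorname{sgn}y_l$ and $\psi_l=1-\operatorname{sgn}y_l$. With all indices ranging over $\Gamma$, let
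\[
N_\Gamma=\varsigma_\Gamma+\sum_i(\psi_i-F_i)\varsigma_{\Gamma\setminus\{i\}}
+\sum_{i<j}(\psi_i-F_i)(\psi_j-F_j')\varsigma_{\Gamma\setminus\{i,j\}} .
\]
The statistics $\operatorname{sgn}y_l$, $\psi_i-F_i$ and $\psi_j-F_j'$ are attached to $\{l\}$, $\{i\}\cup J_\Gamma$ and $\{j\}\cup J'_\Gamma$, respectively. Each term of $N_\Gamma$ is therefore a product of $|\Gamma|$ statistics attached to disjoint sets. It follows that $y_k\prod_\Gamma N_\Gamma$ is null. We claim that
\begin{equation}\label{group}
\nn{1-N_\Gamma}^2\leq(1+Cs^{-0.02})\,\Pi\big((p_i)_{i\in\Gamma}\big).
\end{equation}

For $\Gamma=\{i\}$ we have $1-N_\Gamma=F_i$, and \eqref{group} follows from \eqref{Fnorm}. For any other group, put $p_*=\max_\Gamma p_i\leq s^{-0.9}$ and $\lambda_\Gamma=\sum_\Gamma p_i\leq gs^{-0.9}$. Expanding $1=\prod_{l\in\Gamma}(\operatorname{sgn}y_l+\psi_l)$ gives
\begin{multline*}
1-N_\Gamma-\sum_iF_i=\sum_iF_i(\varsigma_{\Gamma\setminus\{i\}}-1)\\
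+\sum_{i<j}(F_i\psi_j+\psi_iF_j'-F_iF_j')\varsigma_{\Gamma\setminus\{i,j\}}
+\sum_{|I|\geq3}\varsigma_{\Gamma\setminus I}\prod_{l\in I}\psi_l .
\end{multline*}
The factors in each product are independent. Moreover, $|\varsigma_I-1|\leq\sum_{l\in I}\psi_l$, $\nn{\psi_l}\leq2p_*^{1/4}$, and $\nn{F_i}=\nn{F_i'}\leq2p_*^{1/2}$. Since $gp_*^{1/4}\leq1$, the right side has norm at most
\[
Cg^3p_*^{3/4}\leq Cs^{-0.075}\sqrt{\lambda_\Gamma}.
\]
For $i\neq j$, the cosine formula for $F_i$ gives $\langle F_i,F_j\rangle=p_ip_jE\cosh(\gamma_i\gamma_j\xi)\leq p_ip_j\e^{H^2/(2b)}$. Together with \eqref{Fnorm}, this yields $\|\sum_iF_i\|_*^2\leq\e^{H^2/(2b)}(\lambda_\Gamma+\lambda_\Gamma^2)$. Now \eqref{group} follows from \eqref{Pi}.

Lemma~\ref{lem:prod}, \eqref{group} and the first inequality of \eqref{Pi} give $B\leq(1+Cs^{-0.02})\Pi(p)$. This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Corollaries \ref{cor:gap} and \ref{cor:transition}}\label{app:cor}

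We start with Corollary~\ref{cor:gap}. Its second assertion follows from Theorem~\ref{thm:main} and $s-1\leq\CCRB\leq s$. So does the first when $s\to\infty$. By passing to subsequences, it remains to treat constant $s$.

For constant $s$, equations \eqref{high} and \eqref{crude} and the comparison in Appendix~\ref{ss:mid} show that $(n-s)B\to0$ if and only if $(n-s)P\to0$. Necessity follows from \eqref{split}. For sufficiency, note that $P\to0$ implies $\beta\to\infty$. We must show that then $\sum_{k\in S}B_k\leq s-\theta+o(1)$.

This is clear if $\epsilon=0$. Otherwise put $\hat v=\sum_{l\notin S}y_l^2/(m-s)$ and
\[
Z=\left(\|\y_S\|^2-3s\hat v-\frac{\hat v-\sigma_n^2}{\epsilon}\right)\prod_{l\in S}\frac{y_l}{x_l}.
\]
If $z_l=0$ for some $l\in S$, then $E_\z Z=0$ by oddness. Otherwise $\supp\z=S$, and $E_\z Z=0$ follows from $E_\z\hat v=v_\z$ and $E_\z y_l^3=z_l^3+3v_\z z_l$. Thus $Z$ is null, and $\y_S-\theta Z\x_S/(2r^2)$ is unbiased for the entries in $S$.

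Write $\y_S=\x_S+\mathbf{g}$. Since $\sigma_n^2=1-\epsilon r^2$,
\[
\frac{\theta Z}{2r}=\left[\theta\frac{\x_S^\T\mathbf{g}}{r}-\frac{\theta(\hat v-1)}{2r\epsilon}
+\frac{\theta(\|\mathbf{g}\|^2-3s\hat v)}{2r}\right]\prod_{l\in S}\left(1+\frac{g_l}{x_l}\right).
\]
The second term in the bracket is centered and independent of $\mathbf{g}$, with variance $\theta(1-\theta)m/(m-s)$. As $\beta\to\infty$, dropping the third term and replacing the product by one changes the expression by $o(1)$ in $L^2$. The MSE on the support is therefore
\[
s-1+(1-\theta)^2+\theta(1-\theta)+o(1)=s-\theta+o(1),
\]
which proves Corollary~\ref{cor:gap}.

In Corollary~\ref{cor:transition} we have $\sigma_e^2=\tau\chi_s/(s\ln n)$ and $\beta=(1+o(1))/(s\sigma_e^2)$. Hence
\[
\bar D_i=\chi_s\beta=(1+o(1))\frac{\ln n}{\tau}.
\]
We check that $D_i/\bar D_i\to1$, again along subsequences. If $s\to\infty$, this follows from $\beta\leq D_i\leq\chi_s\beta$ and $\chi_s\to1$. If $s$ is constant, then $\kappa\to\infty$. The inequality $\frac\kappa2(r^2-t_i^2)^2\leq\beta\leq r^2$ gives $r-t_i\leq\sqrt{2/\kappa}\to0$, while $r-r_i\to\infty$, and the claim follows.

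Thus $\e^{-D_i}=n^{-1/\tau+o(1)}$. By \eqref{Pi}, the quantity $(n-s)P/s$ has the same order as $\min\{n/s,\,n^{1-1/\tau+o(1)}\}$. Corollary~\ref{cor:gap} now gives the result.

\end{document}
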